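# Rademacher Complexity of Computational Units Determines the Cost of Surrogate Solutions of Fredholm Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The accuracy with which a feedforward network solving a Fredholm equation can be computed from $N$ values of the kernel and the data is investigated. For every bounded dictionary of computational units, and kernels of bounded variation with respect to it, the optimal rate is proven to equal the Rademacher complexity of the dictionary up to logarithmic factors. Neither smoothness nor convergence of the Neumann series is assumed. For networks with kernel units, a linear-time method is constructed whose error is optimal up to an absolute constant simultaneously in $N$, the parameter of the equation, and the norm of the inverse operator. For perceptrons in high dimensions, the dependence on these quantities and on the dimension is determined up to logarithmic factors.

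**Keywords** Surrogate modeling · Fredholm integral equations · Variational norm · Rademacher complexity · Monte Carlo methods · Lower bounds

## 1 Introduction

A surrogate solution of an integral equation is useful when it is cheap to evaluate and also cheap to obtain. The theory of neural surrogates has concentrated on the first requirement. Gnecco et al. [1] estimated how many kernel units suffice to approximate the solution $\phi$ of a Fredholm equation $\phi-\lambda T_K\phi=f$. Kůrková [2] treated a general dictionary $G$ of units. She assumed that the sections $K(\cdot,y)$ of the kernel have bounded $G$-variation and that $\lambda T_K$ satisfies a contraction condition, and showed that some network with $n$ units approximates $\phi-f$ within $O(n^{-1/2})$.

The weights of this network are defined in terms of the unknown solution. So the estimate does not say how much numerical work is needed to find the network, or how this work depends on the type of units. The usual procedure is to compute values of the solution and then train a network on them. A direct count, with $\varepsilon^{-2}$ training values and $\varepsilon^{-2}$ Monte Carlo samples for each, gives a cost of order $\varepsilon^{-4}$ for accuracy $\varepsilon$.

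Known numerical results cover other situations. The von Neumann–Ulam method [3], randomly sparsified iterations [4], and networks that unroll the fixed-point iteration [5] rely on a convergent Neumann series. Heinrich and Mathé [6] and Heinrich [7] found optimal Monte Carlo rates for smooth kernels. For approximation of the whole solution at fixed smoothness, the optimal exponent tends to zero as the dimension grows. For matrices accessed by importance sampling, Bakshi and Tang [8] and Chen et al. [9] obtained costs quartic in the Frobenius norm and quadratic in $1/\varepsilon$, with further powers of a condition number or of a polynomial degree (the eleventh in [8]). Chakrabarti et al. [10] proved that the fourth power is necessary there, up to a logarithm, at fixed accuracy and conditioning.

In this paper, we determine the best relative error $e_N$ attainable from $N$ values of $K$ and $f$ under the variational assumption of [2]. We replace the contraction condition by a bound $\|(I-\lambda T_K)^{-1}\|\le\kappa$. Our main result (Theorem 5) states that for every bounded dictionary $G$,

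$$
\frac{c\,\mathcal R_N(G)}{\log^{5/2}N}\le e_N\le C\lambda\Big(\mathcal R_N(G)\log^{5/2}N+\frac{\lambda\kappa}{\sqrt N}\Big).
$$

Here $\mathcal R_N(G)\ge(2N)^{-1/2}$ is the Rademacher complexity of $G$, and $c,C$ are absolute constants. For perceptrons and Gaussian units, the cost is therefore $\varepsilon^{-2}$ up to logarithms. We also construct a linear-time method that solves every well-posed equation with a bounded kernel, on any domain, with the optimal error $\lambda^2\kappa/\sqrt N$. For perceptrons with $d\ge\log_2\lambda$ inputs and large $N$, we show that $e_N$ equals $\lambda(\sqrt d+\kappa\min\{\sqrt d,\lambda\})/\sqrt N$ up to logarithms.

Section 2 collects the tools concerning dictionaries, and Sect. 3 defines the classes of equations and methods. Upper bounds are derived in Sect. 4 and matched by lower bounds in Sect. 5. Section 6 treats perceptrons and Gaussian radial units. We close with a discussion in Sect. 7.

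## 2 Dictionaries of Computational Units

A *domain* is a Borel subset $X$ of a Euclidean space with a Borel probability measure $\mu$. We write $\|\cdot\|$ for the norm of $\mathcal L^2(X,\mu)$ and for operator norms, and $|\cdot|$ for Euclidean norms. For a random function $u$, we put $\|u\|_{\rm rms}:=(\mathbb E\|u\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants which may change from line to line.

A *dictionary* is a set $G$ of Borel functions on $\mathbb R^d$, normalized so that $\sup_{g\in G}\sup_x|g(x)|=1$. We use it on domains $X\subseteq\mathbb R^d$, and also on domains $X\subseteq\mathbb R^{d+1}$, where the units ignore the last coordinate. One-hidden-layer networks with $n$ units compute the functions in

$$
\operatorname{span}_nG:=\Big\{\sum_{i=1}^nw_ig_i \;\Big|\; w_i\in\mathbb R,\ g_i\in G\Big\}.
$$

Elements of $\bigcup_n\operatorname{span}_nG$ are called *$G$-networks*. The unit ball of *$G$-variation* is

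$$
B_G:=\operatorname{cl}_{\mathcal L^2}\operatorname{conv}(G\cup-G).
$$

By the theorem of Maurey, Jones, and Barron [11–13], every element of $B_G$ is within $n^{-1/2}$ of $\operatorname{span}_nG$.

The *Rademacher complexity* of $G$ is

$$
\mathcal R_m(G):=\sup_{x_1,\dots,x_m}\mathbb E\sup_{g\in G}\Big|\frac1m\sum_{i=1}^m\epsilon_ig(x_i)\Big|,
$$

where the $\epsilon_i$ are independent uniform signs and the points need not be distinct. It does not change when $G$ is replaced by $\operatorname{conv}(G\cup-G)$. We write $\mathcal R_m$ when $G$ is clear. The following property is standard.

**Proposition 1** *For $1\le m\le N$, we have $1/2\le m\mathcal R_m^2\le4N\mathcal R_N^2$.*

**Proof** By Khintchine's inequality, a sum of $k$ independent signs has expected modulus at least $\sqrt{k/2}$. This gives the first inequality. By Jensen's inequality, $m\mathcal R_m$ is nondecreasing in $m$. Repeat each of $m$ points $k=\lfloor N/m\rfloor\ge N/(2m)$ times, and apply Jensen's inequality to the moduli of the $m$ sums of signs. We get $N\mathcal R_N\ge km\mathcal R_{km}\ge\sqrt{k/2}\,m\mathcal R_m\ge\frac12\sqrt{Nm}\,\mathcal R_m$. □

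We use two known theorems. The first is the case of the squared loss in a result of Srebro et al. [14, Theorem 1].

**Theorem 1** *Let $\mathcal H$ be a countable set of Borel functions $X\to[-1,1]$, let $g:X\to[-1,1]$ be Borel, and let $x_1,\dots,x_m$ be independent with law $\mu$. For every $s>0$, with probability at least $1-e^{-s}$, all $h\in\mathcal H$ satisfy*

$$
\|h-g\|^2\le C\Big(\frac1m\sum_{i=1}^m(h(x_i)-g(x_i))^2+\mathcal R_m(\mathcal H)^2\log^3(2m)+\frac{1+s}m\Big).
$$

The second is the form of Elton's theorem proven by Mendelson and Vershynin [15, Theorem 4.3]. It is stated there for Gaussian averages, which dominate Rademacher averages up to a constant.

**Theorem 2** *Let $v_1,\dots,v_N$ lie in the unit ball of a Banach space, and let $\mathbb E\|\sum_i\epsilon_iv_i\|\ge\delta N>0$. Then there are $\alpha\in[c\delta,1]$ and $J\subseteq\{1,\dots,N\}$ such that $\alpha\sqrt{\operatorname{card}J}\,\log^{2.1}(2/\alpha)\ge c\delta\sqrt N$ and*

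$$
\Big\|\sum_{i\in J}a_iv_i\Big\|\ge\alpha\sum_{i\in J}|a_i|\qquad\text{for all real }a_i .
$$

## 3 Fredholm Equations and Methods of Their Solution

For a Borel kernel $K:X\times X\to[-1,1]$, let $T_Ku(x):=\int_XK(x,y)u(y)\,d\mu(y)$. We consider the equation of the second kind

$$
L\phi=f,\qquad L:=I-\lambda T_K, \tag{1}
$$

with Borel data $f\in\mathcal L^2(X,\mu)$. By the Fredholm alternative, $L$ is invertible unless $1/\lambda$ is an eigenvalue of $T_K$.

On a given domain, $\mathcal E(\lambda,\kappa)$ denotes the class of equations (1) with $\|L^{-1}\|\le\kappa$. Its subclass $\mathcal E_G(\lambda,\kappa)$ is defined by the condition

$$
K(\cdot,y)\in B_G\qquad\text{for all }y\in X.
$$

In the notation of [2], this means $c_{G,K}\le1$. **Throughout, we assume $\lambda\ge4$ and $\kappa\ge4$.** Scalar factors and signs can be moved between $K$ and $\lambda$. So every uniquely solvable equation with a bounded kernel and finite $c_{G,K}$ belongs to one of the classes $\mathcal E_G(\lambda,\kappa)$.

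A *method with $N$ evaluations* knows $X,\mu,G,\lambda,\kappa$. It evaluates $K$ and $f$ at a total of at most $N$ points, which it may choose randomly and adaptively. It returns a function $\psi\in\mathcal L^2$ depending measurably on the observed values and its random choices. As in [2], the surrogate solution is $f+\psi$. The *error* of the method on a class is the least $e$ such that

$$
\|\phi-f-\psi\|_{\rm rms}\le e\,\|\phi\|
$$

for all equations in the class. We define

$$
e_N(G,\lambda,\kappa):=\sup_{(X,\mu)}\ \inf_{\text{methods}}\ \big(\text{error on }\mathcal E_G(\lambda,\kappa)\big).
$$

Our upper bounds on $e_N$ are attained by $G$-networks, while our lower bounds hold for outputs of any form.

We also consider *methods with kernel units*. Such a method may add to its output a sum $\sum_{i=1}^nw_iK(\cdot,y_i)$ with weights and centers of its choice. The number $n$ is bounded for each method, but these units are not counted as evaluations.

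The size of a computed $G$-network $\psi$ can be reduced without further evaluations. Indeed, $\phi-f=\lambda\int\phi(y)K(\cdot,y)\,d\mu(y)$ lies in $\lambda\|\phi\|B_G$, and so it is within $\lambda\|\phi\|/\sqrt n$ of $\operatorname{span}_nG$. Replace $\psi$ by an element of $\operatorname{span}_nG$ whose distance from $\psi$ exceeds the infimum by at most $\|\psi\|/\sqrt n$. By the triangle inequality, an error $e$ becomes at most $3e+2\lambda/\sqrt n$. Hence $O(\lambda^2/\varepsilon^2)$ units suffice whenever an error of order $\varepsilon$ is reached.

## 4 Upper Bounds on Errors of Surrogate Solutions

We begin with kernel units, for which no assumption on variation is needed. Drawing a point from $\mu$, or from a specified law on the real line, is counted as one operation.

**Theorem 3** *For every domain and every $N\ge1$, there is a method with kernel units which uses at most $N$ evaluations and $O(N)$ operations. It returns $\psi=\sum_{t=0}^{n-1}w_tK(\cdot,y_t)$ such that for every equation in $\mathcal E(\lambda,\kappa)$,*

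$$
\|\phi-f-\psi\|_{\rm rms}\le\frac{C\lambda^2\kappa}{\sqrt N}\|\phi\|\qquad\text{and}\qquad\mathbb E\Big(n\sum_tw_t^2\Big)\le12\lambda^2\|\phi\|^2 .
$$

The method is a stochastic discretization of the system

$$
\dot q=Lu-f-q,\qquad\dot u=-L^*(q+p),\qquad\dot p=Lu-f. \tag{2}
$$

Averaging of stochastic primal–dual iterations is classical (see, e.g., [16]), and entrywise sampling inside an iteration is used in [8]. The particular system (2) has three properties that we need together. Its coupling is skew-symmetric, so it is stable for every $\lambda$. The undamped variable $p$ integrates the residual. The damping of $q$ makes the coefficients of old kernel units decay in all three variables, at a rate independent of $\kappa$.

**Proof** *The system.* Put $z=(q,u,p)^T$, $z_*=(0,\phi,0)^T$, and $v=(1,0,1)^T$. Then (2) reads $\dot z=-Sz-fv=-S(z-z_*)$, where

$$
S=\begin{pmatrix}I&-L&0\\L^*&0&L^*\\0&-L&0\end{pmatrix}.
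$$

We have $\langle Sz,z\rangle=\|q\|^2\ge0$ and $\|S\|\le1+\sqrt2(1+\lambda)\le4\lambda$. Write $S=\Gamma+T_{\mathbf K}$, where

$$
\Gamma=\begin{pmatrix}1&-1&0\\1&0&1\\0&-1&0\end{pmatrix},\qquad
\mathbf K(x,y)=\lambda\begin{pmatrix}0&K(x,y)&0\\-K(y,x)&0&-K(y,x)\\0&K(x,y)&0\end{pmatrix}.
$$

For $\zeta\in\mathbb R^3$, we have $|\mathbf K(x,y)\zeta|^2\le2\lambda^2|\zeta|^2$.

The characteristic polynomial $s^3-s^2+2s-1$ of $\Gamma$ is strictly increasing on $\mathbb R$ and has a root in $(0.5,0.58)$. Its roots have sum 1 and product 1. So they are distinct, and each satisfies $\operatorname{Re}s>0.21$ and $|s|^2<2$. For $0<\tau\le1/100$, it follows that $|1-\tau s|^2\le1-0.4\tau\le(1-\tau/5)^2$. Diagonalizing $\Gamma$, we find an absolute constant $C_0$ such that $\Pi:=I-\tau\Gamma$ satisfies

$$
\|\Pi^k\|\le C_0(1-\tau/5)^k\qquad(k\ge0). \tag{3}
$$

*The method.* Let $m=\lceil100C_0^2\lambda^2\rceil$ and $n=\lfloor N/(2m+1)\rfloor$. If $n=0$, then $N\le C\lambda^2$, and $\psi=0$ suffices because $\|\phi-f\|\le\lambda\|\phi\|$. Otherwise put

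$$
\tau=\frac1{25\lambda\sqrt n},\qquad\pi_k=\frac\tau5\Big(1-\frac\tau5\Big)^k,\qquad b_t=\tau\sum_{k<t}\Pi^kv .
$$

For $t=0,\dots,n-1$, independently draw $y_t$ from $\mu$ and $k_1,\dots,k_m$ from the geometric law $(\pi_k)_{k\ge0}$. Compute the vector

$$
\zeta_t=-b_tf(y_t)-\frac1m\sum_{j:\,k_j<t}\frac{\tau}{\pi_{k_j}}\,\Pi^{k_j}\,\mathbf K(y_t,y_{t-1-k_j})\,\zeta_{t-1-k_j}\in\mathbb R^3. \tag{4}
$$

Set $w_t=\lambda\zeta_{t,2}/n$, where $\zeta_{t,2}$ is the second coordinate of $\zeta_t$. This takes at most $n(2m+1)\le N$ evaluations. With $b_t$ and $\Pi^k/\pi_k$ tabulated for $t,k<n$, it takes $O(N)$ operations.

*Stability.* For the analysis only, define functions $z_t=(q_t,u_t,p_t)^T$ by $z_0=0$ and

$$
z_{t+1}=\Pi z_t-\tau fv-\tau\mathbf K(\cdot,y_t)\zeta_t. \tag{5}
$$

Then $z_t=-b_tf-\tau\sum_{k<t}\Pi^k\mathbf K(\cdot,y_{t-1-k})\zeta_{t-1-k}$. Hence, given the earlier steps and $y_t$, the vector (4) has mean $z_t(y_t)$. By (3), $\tau\|\Pi^k\|/\pi_k\le5C_0$, so its conditional variance is at most

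$$
\frac{50C_0^2\lambda^2}m\sum_{k<t}\pi_k|\zeta_{t-1-k}|^2.
$$

As $y_t$ is independent of $z_t$, we obtain

$$
\mathbb E|\zeta_t|^2\le\mathbb E\|z_t\|^2+\tfrac12\max_{j<t}\mathbb E|\zeta_j|^2, \tag{6}
$$

where the empty maximum is zero. The functions $\xi_t:=\mathbf K(\cdot,y_t)\zeta_t-T_{\mathbf K}z_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le2\lambda^2\mathbb E|\zeta_t|^2$. Equation (5) can be written as

$$
z_{t+1}-z_*=(I-\tau S)(z_t-z_*)-\tau\xi_t.
$$

Using $\langle Sz,z\rangle\ge0$, we get

$$
\mathbb E\|z_{t+1}-z_*\|^2\le(1+16\lambda^2\tau^2)\,\mathbb E\|z_t-z_*\|^2+2\lambda^2\tau^2\,\mathbb E|\zeta_t|^2. \tag{7}
$$

We claim that

$$
\mathbb E\|z_t-z_*\|^2\le(1+t/n)\|\phi\|^2\quad(t\le n),\qquad\mathbb E|\zeta_t|^2\le12\|\phi\|^2\quad(t<n). \tag{8}
$$

The first bound holds at $t=0$. Suppose that it holds at $t<n$ and that the second holds at all earlier times. Then $\mathbb E\|z_t\|^2\le(1+\sqrt2)^2\|\phi\|^2\le6\|\phi\|^2$, and (6) gives the second bound at $t$. The increase in (7) is then at most $56\lambda^2\tau^2\|\phi\|^2\le\|\phi\|^2/n$. This proves (8) by induction, and with it the bound on the weights.

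*Accuracy.* Put

$$
\bar u=\frac1n\sum_{t<n}u_t,\qquad\rho=\frac{p_n}{\tau n},\qquad\eta=\psi-\lambda T_K\bar u.
$$

The third coordinate of (5) is $p_{t+1}=p_t+\tau\big(u_t-f-\lambda\zeta_{t,2}K(\cdot,y_t)\big)$. Summation gives $\rho=\bar u-f-\psi$. Therefore $L\bar u=f+\rho+\eta$, and

$$
f+\psi-\phi=L^{-1}(\rho+\eta)-\rho.
$$

By (8), $\|\rho\|_{\rm rms}\le25\sqrt2\,\lambda\|\phi\|/\sqrt n$. The function $\eta$ is the third coordinate of $\frac1n\sum_t\xi_t$, so $\|\eta\|_{\rm rms}\le\sqrt{24}\,\lambda\|\phi\|/\sqrt n$. Since $n\ge cN/\lambda^2$, the estimate follows. □

Next we pass from kernel units to units from $G$. Values of an integral of kernel sections are expensive, but each value of a single section costs one evaluation and is exact. We therefore train networks on individual sections: many on small samples and a few on large ones. The telescoping is Heinrich's multilevel technique [7, 17], which has been applied to the training of surrogates in [18]. Theorem 1 makes the levels contribute equally to the bound.

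**Proposition 2** *Let $K(\cdot,y)\in B_G$ for all $y$, let $(Y,W)$ be a random element of $X\times\mathbb R$ with $\mathbb EW^2<\infty$, and let $M\ge2$. From at most $M$ independent copies of $(Y,W)$ and at most $M$ evaluations of $K$, one can construct a $G$-network $h$ with*

$$
\big\|h-\mathbb E[WK(\cdot,Y)]\big\|_{\rm rms}\le C(\mathbb EW^2)^{1/2}\,\mathcal R_M\log^{5/2}M .
$$

**Proof** Let $J\ge0$ be the largest integer with $(J+1)2^{J+1}\le M$. Then $2^J\ge cM/\log M$. Put $D=M\mathcal R_M^2\log^3M$. By Proposition 1, $D\ge c$.

Fix a sequence $\mathcal H$ in $\operatorname{conv}(G\cup-G)$ which is dense in $B_G$. For $y\in X$ and $0\le l\le J$, evaluate $K(\cdot,y)$ at $2^l$ fresh independent points with law $\mu$. Let $h_l^y$ be the first element of $\mathcal H$ whose mean squared error on these points is at most $2^{-l}$. It exists almost surely, because some sequence of elements of $\mathcal H$ converges to $K(\cdot,y)$ almost everywhere. Integrating the bound of Theorem 1 over $s$ and using Proposition 1, we get

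$$
\mathbb E\|h_l^y-K(\cdot,y)\|^2\le CD2^{-l}\qquad\text{for every }y. \tag{9}
$$

Put $Z_0=Wh_0^Y$ and $Z_l=W(h_l^Y-h_{l-1}^Y)$ for $l\ge1$. By (9) and $\|h_0^y\|\le1$, we have $\mathbb E\|Z_l\|^2\le CD2^{-l}\,\mathbb EW^2$ for all $l$.

Let $h$ be the sum, over $l=0,\dots,J$, of independent averages of $2^{J-l}$ independent copies of $Z_l$. This uses fewer than $2^{J+1}$ copies of $(Y,W)$ and at most $(J+1)2^{J+1}$ evaluations. Each level contributes at most $CD2^{-J}\mathbb EW^2$ to the variance of $h$. Since $\mathbb Eh=\mathbb E[Wh_J^Y]$, the squared bias has the same bound by (9). So the mean squared error is at most

$$
C(J+2)D2^{-J}\,\mathbb EW^2\le C\mathcal R_M^2\log^5M\;\mathbb EW^2. \qquad\Box
$$

Combining the two constructions gives the first bound below. The second uses residual correction, as in sequential Monte Carlo [19]. It removes one factor $\lambda$ from the term containing $\kappa$.

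**Theorem 4** *For every dictionary $G$, every domain, and every $N\ge2$, there are methods with $N$ evaluations which return $G$-networks and whose errors on $\mathcal E_G(\lambda,\kappa)$ are at most*

*(i) $C\lambda\big(\mathcal R_N\log^{5/2}N+\lambda\kappa/\sqrt N\big)$;*

*(ii) $C\lambda\kappa\,\mathcal R_N\log^3N$, provided that $N/\log N\ge C_1\lambda^4\kappa^2$, where $C_1\geq 1$ is an absolute constant.*

**Proof** (i) For $N<4$, take $\psi=0$. Otherwise let $M=\lfloor N/2\rfloor$ and run the method of Theorem 3 with $M$ evaluations. If it returns no units, return zero. If not, condition on its output and apply Proposition 2 to $(Y,W)=(y_t,nw_t)$, with $t$ uniform in $\{0,\dots,n-1\}$. The mean of $WK(\cdot,Y)$ is the computed kernel network, and the mean of $W^2$ is $n\sum_tw_t^2$. The claim follows from the two bounds of Theorem 3 and Proposition 1.

(ii) Let $k=\lceil\log_2N\rceil$ and $M=\lfloor N/(4k)\rfloor$. Let $\mathcal M$ be the method from (i) with $M$ evaluations. Put $\gamma=C\lambda\kappa\mathcal R_M\log^{5/2}M$. Take $C$ and $C_1$ so large that the error of $\mathcal M$ is at most $1/4+\gamma$ and the bound in Proposition 2 is at most $\gamma(\mathbb EW^2)^{1/2}/(\lambda\kappa)$. By Proposition 1, $\gamma\le C\lambda\kappa\mathcal R_N\log^3N$, so it suffices to reach the error $C\gamma$.

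If $\gamma>1/6$, then $\mathcal M$ already does so. Assume $\gamma\le1/6$, so that the error of $\mathcal M$ is at most $1/2$.

Let $\psi_0$ be the output of $\mathcal M$. Given $\psi_j$, put $v_j=\phi-f-\psi_j$ and $a_j=\|v_j\|_{\rm rms}$. Apply Proposition 2 with $Y$ of law $\mu$ and $W=\lambda(f+\psi_j)(Y)$. With at most $2M$ evaluations, this gives a $G$-network

$$
h_j=\lambda T_K(f+\psi_j)+\eta_j,\qquad\text{where}\quad\|L^{-1}\eta_j\|_{\rm rms}\le\gamma(\|\phi\|+a_j).
$$

The function $f_j:=h_j-\psi_j$ is known, and it equals $Lv_j+\eta_j$. Run $\mathcal M$ on the equation with data $f_j$, denote its output by $\psi_j'$, and set $\psi_{j+1}=\psi_j+f_j+\psi_j'$. Then

$$
v_{j+1}=-L^{-1}\eta_j+\big(L^{-1}f_j-f_j-\psi_j'\big),\qquad L^{-1}f_j=v_j+L^{-1}\eta_j.
$$

Thus $a_{j+1}\le\frac12a_j+\frac32\gamma(\|\phi\|+a_j)$. By induction, $a_j\le\|\phi\|$ and $a_{j+1}\le\frac12a_j+3\gamma\|\phi\|$. Hence $a_k\le(N^{-1}+6\gamma)\|\phi\|\le C\gamma\|\phi\|$. The number of evaluations is at most $M+3kM\le N$. □

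## 5 Optimal Rates of Convergence

All our lower bounds come from one family of equations, in which the solution depends on small biases of many hidden signs. The information estimate is of the usual Assouad type. Hidden signs and a Hadamard matrix are also combined in [10], for a sampling problem at fixed accuracy. Here the Hadamard matrix is used to place many eigenvalues of $\lambda T_K$ close to 1.

**Proposition 3** *Let $\mu$ be nonatomic, and let $X$ be partitioned into cells $X_1,\dots,X_r$ of equal measure, where $r\le N$ is a power of two. Let $0<\alpha\le1$. Consider the equations in $\mathcal E(\lambda,\kappa)$ whose sections $K(\cdot,y)$ are constant on each cell and bounded in modulus by $\alpha$. On this class, every method with $N$ evaluations has error at least*

*(i) $c\min\big\{1,\ \min\{\lambda\alpha,\sqrt r\}\sqrt{r/N}\big\}$;*

*(ii) $c\min\{1,\ \kappa r/\sqrt N\}$, provided that $2\sqrt r\le\lambda\alpha$.*

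*For $r\ge2$, the bound (ii) holds also for methods with kernel units.*

**Proof** *The equations.* Put $\beta=\frac12\min\{\lambda\alpha,\sqrt r\}$. Let $a=0$ in case (i) and $a=1-2/\kappa\ge1/2$ in case (ii). Choose a rational $\delta\in[\delta_0/2,\delta_0]$, where

$$
\delta_0=\tfrac12\min\big\{\sqrt{r/N},\ (1-a)/\beta\big\}\le\tfrac12.
$$

In both cases, it suffices to bound the error from below by $c\beta\delta/(1-a)$.

Fix $f:X\to\{-1,1\}$ with integral zero on each cell. Partition $X$ into sets $Y_1,\dots,Y_M$ of equal measure so that $f$ has integral zero on each $X_i\cap Y_j$. This is done by splitting each set $X_i\cap\{f=\pm1\}$ into $M$ equal parts.

For $\omega\in\{-1,1\}^r$, let $\nu_\omega$ be the product law on $\{-1,1\}^r$ with mean $\delta\omega$. Its probabilities are positive and rational. Let $M$ be a large multiple of their common denominator, and let $s^1,\dots,s^M$ be a list of sign vectors whose empirical law is exactly $\nu_\omega$. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $r$, and put $U=H/\sqrt r$, so that $U^2=I$. Define

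$$
\lambda K(x,y)=a\sqrt r\,H_{ik}+\beta s_i^jf(y)\qquad\text{for }x\in X_i,\ y\in X_k\cap Y_j. \tag{10}
$$

In both cases $|K|\le\alpha$.

Identify functions constant on the cells (step functions) with vectors in $\mathbb R^r$. Write $\lambda T_K=A+B$ according to the two terms in (10). The operator $A$ averages over cells and then applies $aU$, so $\|A\|=a$ and $Af=0$. The operator $B$ maps into step functions and vanishes on them. Hence $BA=B^2=0$ and

$$
L=(I-B)(I-A),\qquad L^{-1}=(I-A)^{-1}(I+B).
$$

The $r$ functions equal to $s_i^jf$ on $Y_j$ have the Gram matrix $(1-\delta^2)I+\delta^2\omega\omega^T$. Thus $\|B\|^2\le\beta^2(1/r+\delta^2)\le1/2$, and $\|L^{-1}\|\le2/(1-a)\le\kappa$. So the equation belongs to the class. Since $Bf=\beta\delta\omega$, its solution is

$$
\phi=f+\beta\delta Q\omega,\qquad Q=(I-aU)^{-1}=\frac{I+aU}{1-a^2}.
$$

In particular, $\|\phi\|\le1+\beta\delta/(1-a)\le2$.

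*Reduction to independent signs.* Take $\omega$ uniformly at random and order the list uniformly at random. We bound from below the mean of the loss $\ell=\|\beta\delta Q\omega-\psi\|^2$, with the random choices of the method fixed. Values of $f$ carry no information, and an evaluation of $K$ reads one sign $s_i^j$.

Let $n$ bound the number of kernel units, with $n=0$ if they are not allowed. Given $\omega$, the loss is determined by at most $N+n$ adaptively selected vectors $s^j$, which are drawn from the list without replacement. As $M\to\infty$, the probability of each sequence of at most $N+n$ vectors tends to its positive probability under independent sampling from $\nu_\omega$. There are finitely many such sequences. Therefore, for large $M$, the mean of $\ell$ is at least half of its mean in the model where the $s^j$ are independent with law $\nu_\omega$. We now work in that model.

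*The information bound.* Let $\mathcal T$ be the record of the observed values. Its likelihood factorizes over $i$, so the $\omega_i$ are independent given $\mathcal T$. Put $m_i=\mathbb E[\omega_i\mid\mathcal T]$.

The entropy of a sign with mean $u$ lies between $\log2-u^2$ and $\log2-u^2/2$. A newly read sign has mean $\pm\delta$ given $\omega$ and the past, so it adds at most $\delta^2$ to the mutual information $I(\omega;\mathcal T)$. By the chain rule,

$$
\frac12\sum_{i=1}^r\mathbb Em_i^2\le I(\omega;\mathcal T)\le N\delta^2\le\frac r4. \tag{11}
$$

Projecting $\psi$ onto the step functions does not increase the loss. Given $\mathcal T$ and $\omega$, each unread sign $s_i^j$ has mean $\delta\omega_i$. So by (10), the conditional mean of the projected output has the form $z+\beta\delta D\omega$. Here the vector $z$ and the diagonal matrix $D$ depend only on $\mathcal T$, and $D=0$ when there are no kernel units. Jensen's inequality and conditional independence give

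$$
\mathbb E\ell\ge\frac{\beta^2\delta^2}r\,\mathbb E\sum_{i=1}^r(1-m_i^2)\,|(Q-D)\mathbf e_i|^2, \tag{12}
$$

where the $\mathbf e_i$ are the coordinate vectors.

In case (i), and in case (ii) with $r=1$, we have $D=0$ and $|Q\mathbf e_i|=1/(1-a)$. In case (ii) with $r\ge2$, the off-diagonal entries of $Q$ alone give

$$
|(Q-D)\mathbf e_i|^2\ge\frac{a^2(1-1/r)}{(1-a^2)^2}\ge\frac1{18(1-a)^2}.
$$

By (11) and (12), $\mathbb E\ell\ge\beta^2\delta^2/(36(1-a)^2)$ in all cases. Together with $\|\phi\|\le2$, this proves the claim. □

We can now prove the main theorem.

**Theorem 5** *For every dictionary $G$, all $\lambda,\kappa\ge4$, and all $N\ge2$,*

$$
\frac{c\,\mathcal R_N(G)}{\log^{5/2}N}\le e_N(G,\lambda,\kappa)\le C\lambda\Big(\mathcal R_N(G)\log^{5/2}N+\frac{\lambda\kappa}{\sqrt N}\Big).
$$

*In particular, for fixed $\lambda$ and $\kappa$, the optimal error equals $\mathcal R_N(G)$ up to logarithmic factors in $N$, uniformly over all dictionaries and dimensions.*

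**Proof** The upper bound is Theorem 4(i). The last statement follows from the two bounds because $N^{-1/2}\le\sqrt2\,\mathcal R_N$.

For the lower bound, choose $x_1,\dots,x_N$ for which the average defining $\mathcal R_N$ is at least $\delta:=\mathcal R_N/2\ge(8N)^{-1/2}$. Apply Theorem 2 to the vectors $v_i=(g(x_i))_{g\in G}$ in $\ell_\infty(G)$. Discard at most half of the selected indices so that their number $r$ is a power of two, and renumber them. We obtain $\alpha\in(0,1]$ with

$$
\alpha\sqrt{r/N}\ge\frac{c\,\mathcal R_N}{\log^{5/2}N},\qquad\sup_{g\in G}\Big|\sum_{i=1}^ra_ig(x_i)\Big|\ge\alpha\sum_{i=1}^r|a_i|\quad\text{for all real }a_i .
$$

In particular, $x_1,\dots,x_r$ are distinct.

Let $X=\{x_1,\dots,x_r\}\times[0,1]$ with the uniform measure and the cells $\{x_i\}\times[0,1]$. On this domain, $B_G$ is a closed convex set of step functions. Its support function dominates that of the cube $[-\alpha,\alpha]^r$, so it contains this cube. The class in Proposition 3 is thus contained in $\mathcal E_G(\lambda,\kappa)$. As $\min\{\lambda\alpha,\sqrt r\}\ge\alpha$ and $\alpha\sqrt{r/N}\le1$, part (i) gives $e_N\ge c\alpha\sqrt{r/N}$. □

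The same construction shows that the method of Theorem 3 is optimal without any logarithmic loss.

**Corollary 1** *On every nonatomic domain and for every $N\ge\lambda^4\kappa^2$, the optimal error on $\mathcal E(\lambda,\kappa)$ of methods with kernel units and $N$ evaluations lies between $c\lambda^2\kappa/\sqrt N$ and $C\lambda^2\kappa/\sqrt N$.*

**Proof** The upper bound is Theorem 3. For the lower bound, apply Proposition 3(ii) with $\alpha=1$ and $r$ the largest power of two not exceeding $\lambda^2/4$. □

## 6 Perceptrons and Gaussian Radial Units

Let $G$ consist of Gaussian radial units of any fixed width, or of the sections of any positive semidefinite kernel equal to 1 on the diagonal. These units lie in the unit ball of a reproducing kernel Hilbert space, and the Cauchy–Schwarz inequality gives $\mathcal R_N(G)\le N^{-1/2}$. By Theorem 5, the optimal rate is $N^{-1/2}$ up to logarithms, with no dependence on $d$.

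For perceptrons, the dimension does enter. Let $\sigma$ be nondecreasing with limits $-1$ and $1$, and let

$$
P_d:=\{x\mapsto\sigma(\langle v,x\rangle+b)\mid v\in\mathbb R^d,\ b\in\mathbb R\}.
$$

**Theorem 6** *Let $d\ge\log_2\lambda$, $N\ge d\lambda^2$, and $N/\log N\ge C_1\lambda^4\kappa^2$. Put*

$$
\Delta=\frac{\lambda\big(\sqrt d+\kappa\min\{\sqrt d,\lambda\}\big)}{\sqrt N}.
$$

*Then*

$$
\frac{c\,\Delta}{\log^{3/2}\lambda}\le e_N(P_d,\lambda,\kappa)\le C\Delta\log^3N .
$$

*The lower bound holds on a compact subset of $\mathbb R^d$ with normalized Lebesgue measure.*

**Proof** Every perceptron is an average of functions equal to 1 on a half-space and to $-1$ on its complement. Half-spaces have VC-dimension $d+1$, so $\mathcal R_N(P_d)\le C\sqrt{d/N}$ (see [20, Sect. 8.3]). The upper bound follows from Theorem 4(i) when $d\ge\lambda^2$, and from Theorem 4(ii) when $d<\lambda^2$.

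For the lower bound, let $k$ be a power of two and $l\ge0$ an integer with $k(l+1)\le d$. Reserve $k$ disjoint blocks of $l+1$ coordinates. The $j$th *group* consists of the $2^l$ points whose $j$th block is $(1,\xi)$ with $\xi\in\{0,1\}^l$ and whose other coordinates vanish.

For an integer $u\in[0,l]$,

$$
(-1)^u=1+\sum_{i=1}^l(-1)^i\big(1+\operatorname{sgn}(u-i+\tfrac12)\big).
$$

The constant terms add up to 0 or 1. So every parity function on $\{0,1\}^l$ is a combination of signum perceptrons with total absolute weight at most $l+1$. By Parseval's identity, the Fourier coefficients of a function bounded by 1 have absolute sum at most $2^{l/2}$. Hence every function on one group bounded by

$$
\alpha=2^{-l/2}/(l+1)
$$

is a convex combination of signum perceptrons.

The groups use disjoint coordinates, so one perceptron on $\mathbb R^d$ can realize independently chosen perceptrons on all groups. The convex hull of a product of sets is the product of their convex hulls. Thus the same conclusion holds on the union of the groups, which has $r=k2^l$ points.

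Only finitely many perceptrons are involved, and their hyperplanes avoid the points. Replace the points by small disjoint congruent closed cubes that avoid these hyperplanes, and let $X$ be their union. On $X$, the signum perceptrons used are limits of elements of $P_d$. So $B_{P_d}$ contains all step functions bounded by $\alpha$, and Proposition 3 applies.

Suppose $d\ge\lambda^2$, and take $l=0$. With $k$ the largest power of two not exceeding $d$, part (i) gives $e_N\ge c\lambda\sqrt{d/N}$. With $k$ the largest power of two not exceeding $\lambda^2/4$, part (ii) gives $e_N\ge c\lambda^2\kappa/\sqrt N$. The larger of these is at least $c\Delta$.

Suppose $d<\lambda^2$, and put $\Lambda=\log_2\lambda\ge2$. Let $k$ be the largest power of two not exceeding $\min\{d/\Lambda,\lambda^2/4\}$. Then $k\ge d/(4\Lambda)$. Let $l\ge0$ be the largest integer with

$$
2(l+1)2^l\sqrt k\le\lambda.
$$

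This inequality is the condition $2\sqrt r\le\lambda\alpha$. It also implies $l+1\le\Lambda$, so $k(l+1)\le d$. By the maximality of $l$,

$$
r=k2^l>\frac{\lambda\sqrt k}{4(l+2)}\ge\frac{c\lambda\sqrt d}{\Lambda^{3/2}}.
$$

Since $\kappa r\le\kappa\lambda^2\le\sqrt N$, part (ii) gives $e_N\ge c\kappa r/\sqrt N\ge c\Delta/\Lambda^{3/2}$. □

When an integral representation of the kernel is known, the training in Proposition 2 can be replaced by sampling. We illustrate this with the Gaussian kernel. For this kernel, the error bound for perceptrons in [2, Corollary 3] contains the factor $2d$ from [21]. We replace it by a logarithm, by inserting a smooth cutoff into the Fourier representation used in [13, 22].

**Corollary 2** *Let an equation in $\mathcal E(\lambda,\kappa)$ on a domain in $\mathbb R^d$ have the kernel $K(x,y)=e^{-b|x-y|^2}$ with known $b>0$, and let $0<\varepsilon\le1$. A network $\psi$ with*

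$$
n'=\big\lceil\lambda^2\varepsilon^{-2}\log^2(\lambda/\varepsilon)\big\rceil
$$

*signum perceptrons and $\|\phi-f-\psi\|_{\rm rms}\le C\varepsilon\|\phi\|$ can be computed in $O\big(d(\lambda^4\kappa^2\varepsilon^{-2}+n')\big)$ operations, counting an evaluation of $f$ as one operation.*

**Proof** Put $\theta=\varepsilon/\lambda$ and $s=4\log(2/\theta)$. Let $Z$ be a centered Gaussian variable of variance $s$, and define

$$
\chi(u)=\mathbb P(|u+Z|\le s),\qquad g(u)=\chi(u)\cos u.
$$

Let $\xi$ be an independent centered Gaussian vector with covariance $2bI$. For fixed $x,y$, the variable $V=\langle\xi,x-y\rangle$ has variance $v=2b|x-y|^2$, and $K(x,y)=e^{-v/2}=\mathbb E\cos V$.

If $v\le s$, then

$$
|\mathbb Eg(V)-K(x,y)|\le\mathbb P(|V+Z|>s)\le2e^{-s/4}=\theta.
$$

If $v>s$, then given $V+Z$, the variable $V$ is Gaussian with variance $vs/(v+s)\ge s/2$. Hence $|\mathbb Eg(V)|\le e^{-s/4}$, while $K(x,y)\le e^{-s/2}$. So the same bound $\theta$ holds.

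Moreover, $\|g'\|_1\le\|\chi'\|_1+\|\chi\|_1\le2+2s$, where the norms are those of $\mathcal L^1(\mathbb R)$, and

$$
g(u)=\frac12\int_{\mathbb R} g'(a)\operatorname{sgn}(u-a)\,da.
$$

Run the method of Theorem 3 with $N=\lceil C\lambda^4\kappa^2/\varepsilon^2\rceil$, where $C$ is large enough that $n\ge1$. Independently draw $t$ uniformly, $\xi$ as above, and $a$ with density $|g'|/\|g'\|_1$. Form the weighted perceptron

$$
x\mapsto\tfrac12\,nw_t\,\|g'\|_1\operatorname{sgn}(g'(a))\,\operatorname{sgn}\big(\langle\xi,x-y_t\rangle-a\big).
$$

Its mean is uniformly within $\theta\sum_t|w_t|$ of the kernel network, and its second moment is at most $(1+s)^2n\sum_tw_t^2$. Let $\psi$ be the average of $n'$ independent copies. By the bound on the weights in Theorem 3, the additional error is at most

$$
\sqrt{12}\,\lambda\|\phi\|\Big(\theta+\frac{1+s}{\sqrt{n'}}\Big)\le C\varepsilon\|\phi\|.
$$

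Each kernel value and each perceptron costs $O(d)$ operations. □

## 7 Discussion

The bound $O(\lambda^2/\varepsilon^2)$ on the number of units is the same for all dictionaries with $c_{G,K}\le1$. The number of evaluations needed to find these units differs between dictionaries, and it is governed by their Rademacher complexity. For fixed $\lambda$ and $\kappa$, it is $\varepsilon^{-2}$ for Gaussian units of a fixed width and $d\,\varepsilon^{-2}$ for perceptrons, both up to logarithms. For perceptrons, this is the order of the number of parameters in a network with $\varepsilon^{-2}$ units. Convergence of the Neumann series plays no role. The domain enters the upper bounds only through $\kappa$ and through the normalization of its measure, which is absorbed in $\lambda$.

The results have three limitations. First, Theorems 4–6 count evaluations only. Fitting a network to a kernel section can be computationally hard, and we bound running times only in Theorem 3 and Corollary 2. Second, the lower bounds in Theorems 5 and 6 concern the least favorable domain, which for a general dictionary has one coordinate ignored by the units. Third, we have not determined the exact powers of the logarithms, nor the exact dependence on $\lambda$ and $\kappa$ outside the cases covered by Corollary 1 and Theorem 6.
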